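# The Limits of Weak Symmetry under Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weak symmetry, introduced for control systems by Welde, Link, and van Goor, allows a Lie group to be factored out of the error dynamics whenever the residual is autonomous. For a fully actuated aerial vehicle, they found a nine-dimensional weak symmetry and a 15-dimensional error system. This work asks how much more symmetry can be created by smooth, invertible, globally defined feedback. For a fully actuated system on a connected Lie group $Q$ with maximal compact subgroup $K$, we prove that the largest weak symmetry with autonomous residual obtainable by static feedback has dimension exactly $2\dim Q-\dim K+\operatorname{rank}K$. For the aerial vehicle this is ten, and ten is also the exact answer for the quadrotor. The bound fails when the residual may depend on the input: we construct a static feedback that makes all twelve states of the fully actuated vehicle group affine, on a covering group of $\mathrm{SO}_0(3,2)\times\mathbb R^2$. No static feedback does this for the attitude dynamics alone. Finally, one added integrator makes the residual autonomous again. The smallest error system that weak symmetry can give the fully actuated vehicle thus has dimension 14 under static feedback and 13 under dynamic feedback.

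## I. Introduction

Symmetry reduces the number of variables on which a control problem depends. Classically invariant systems split into cascades [3], group affine systems have state-independent estimation errors [4], and tracking controllers are learned faster once a symmetry is factored out [5]. Welde, Link, and van Goor [1], building on [2], unified the first two classes under the name of *weak symmetry*. They showed that a weak symmetry with autonomous residual can be removed from the joint dynamics of two trajectories. For an aerial vehicle under gravity, the group $\mathrm{SE}_2(3)$ reduces these dynamics from 24 dimensions to 15.

That symmetry belongs to one choice of inputs, namely body-frame forces and moments. A designer may choose other inputs by feedback, so it is natural to ask how large a weak symmetry can be made. Locally, the answer for a fully actuated system is immediate. In any chart, feedback produces a double integrator, which is group affine. Any limit must therefore be global.

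Several earlier lines of work come close to this question. Ng *et al.* [6] and Hampsey *et al.* [7] obtain transitive symmetries of second-order systems on Lie groups, but they add a velocity input that the physical system lacks. Jouan [8] and van Goor and Mahony [9] characterize related classes of systems by the finite dimension of the Lie algebra that the given vector fields generate, a property that feedback does not preserve. Symmetries that act on the inputs are studied in [3], [5], [10]. Tracking designs such as [11] simplify the error dynamics by transforming the input as a function of *both* trajectories. That is a different mechanism: here feedback acts on each copy of the system separately, and our bounds concern reduction by weak symmetry. We know of no earlier topological bound on the weak symmetry that feedback can create, nor of a global group affine form of the rigid body with only its twelve states and six inputs.

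In this work, we first treat autonomous residuals. For a fully actuated system on a connected Lie group, we show that the least codimension of such a weak symmetry under static feedback is the number of roots of a maximal compact subgroup. Second, we show that input-dependent residuals escape this bound. Fully actuated systems on $\mathrm{SE}(3)$ and on $\mathrm U(d)\times\mathbb R^d$ can be made group affine by static feedback, although those on $\mathrm{SO}(3)$ cannot. Third, we show that one integrator makes the residual in these constructions autonomous. Table I collects the consequences for the vehicle of [1].

**Table I.** Weak symmetries of the fully actuated aerial vehicle. Here $S$ is an infinite cyclic cover of $\mathrm{SO}_0(3,2)$.

| Feedback | Residual | Group | Group dimension | Error dimension |
|---|---|---|---|---|
| none [1] | autonomous | $\mathrm{SE}_2(3)$ | 9 | 15 |
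| static | autonomous | $\mathrm{SE}_2(3)\times\mathbb R$ | 10 (optimal) | 14 (optimal) |
| static | input-dependent | $S\times\mathbb R^2$ | 12 (transitive) | 12, for equal inputs only |
| dynamic | autonomous | $S\times\mathbb R^3$ | 13 (transitive) | 13 (optimal) |

Sec. II fixes definitions. Sec. III proves the bound and its sharpness, and Sec. IV gives the group affine construction. Sec. V treats the aerial vehicle and the quadrotor, and Sec. VI concludes.

## II. Mathematical Preliminaries

All manifolds and maps are smooth, and cohomology has real coefficients. We use matrix notation for translations in any Lie group. For standard Lie theory, see [12], [13].

### A. Weak Symmetry

A *control system* is a smooth map $f:\mathbb U\to\mathfrak X(M)$, where $\mathbb U$ is a finite-dimensional vector space. A vector field $w$ on a Lie group $G$ is *group linear* if $w(gh)=g\,w(h)+w(g)\,h$. A system on $G$ is *group affine* if each $f_u$ is the sum of a group linear and a left-invariant vector field.

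We take the characterization in [1, Props. 1 and 2] as our definition.

**Definition 1.** A free and proper action $\Phi:G\times M\to M$ is a *weak symmetry* of $f$ if there are group linear vector fields $w_u$ such that, for all $g$, $x$, and $u$,
$$f_u(\Phi_g(x))=\mathrm d\Phi\big(w_u(g),f_u(x)\big).\tag{1}$$
It has *autonomous residual* if $w_u=w$ does not depend on $u$. In that case, its *error dimension* is $2\dim M-\dim G$.

**Fact 1** ([1, Thms. 2 and 4]). *Consider a system on $Y\times G$ of the form*
$$\dot y=\tilde f_u(y),\qquad \dot g=w_u(g)+v_{(y,u)}(g),\tag{2}$$
*with $w_u$ group linear and $v_{(y,u)}$ left-invariant. Left translation on $G$ is a weak symmetry with these $w_u$. If $w$ is autonomous, then for any two solutions, $(\hat g^{-1}g,y,\hat y)$ obeys a control system with inputs $(u,\hat u)$.*

The error dimension counts the states of this last system.

### B. Feedback and Full Actuation

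**Definition 2.** A *static feedback* replaces $f$ by $f'_u(x)=f_{\kappa(x,u)}(x)$, where $\kappa:M\times\mathbb U\to\mathbb U$ is smooth and each $\kappa(x,\cdot)$ is a diffeomorphism. A *dynamic feedback* with $l\ge0$ states first appends an equation $\dot z=\gamma(x,z,u)$ on $\mathbb R^l$ and then applies a static feedback on $M\times\mathbb R^l$.

Let $Q$ be a connected $n$-manifold with tangent projection $\tau:\mathrm TQ\to Q$.

**Definition 3.** A system $f:\mathbb R^n\to\mathfrak X(\mathrm TQ)$ is *fully actuated on $Q$* if, for each $x\in \mathrm TQ$, the map $u\mapsto f_u(x)$ is a diffeomorphism onto $\{\zeta\in\mathrm T_x\mathrm TQ:\mathrm d\tau(\zeta)=x\}$.

Any two fully actuated systems on $Q$ differ by a static feedback, and static feedback preserves full actuation. Thus, what feedback can achieve depends only on the diffeomorphism type of $Q$.

### C. Compact Subgroups

A connected Lie group is diffeomorphic to the product of a maximal compact subgroup and a Euclidean space [13]. For a compact connected Lie group $K$, we write
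$$\varrho(K)=\dim K-\operatorname{rank}K$$
for its number of roots. We will need a known bound on torus actions, whose short proof we recall.

**Lemma 1** (*cf.* Allday and Halperin [14]). *If an $r$-dimensional torus $\mathbb T$ acts freely on a manifold $X$ homotopy equivalent to $K$, then $r\le\operatorname{rank}K$.*

*Proof.* The algebra $H^*(X)$ is exterior on odd generators $x_1,\dots,x_j$, where $j=\operatorname{rank}K$. Apply the Sullivan model of a fibration [15, §15] to the Borel fibration over the classifying space of $\mathbb T$. It computes $H^*(X/\mathbb T)$ as the cohomology of $\mathbb R[t_1,\dots,t_r]\otimes\Lambda(x_1,\dots,x_j)$ under a differential $\partial$, with $\deg t_i=2$ and $\partial t_i=0$.

Setting $x=0$ in $\partial x_1,\dots,\partial x_j$ gives $j$ homogeneous polynomials in $t$ with no constant term. If $r>j$, they have a common zero $\theta\in\mathbb C^r$ with some $\theta_i\ne0$. Evaluation at $(t,x)=(\theta,0)$ annihilates every exact element, but no power of $t_i$. The manifold $X/\mathbb T$ then has cohomology in arbitrarily high degree, which is impossible. ∎

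## III. Weak Symmetry with Autonomous Residual

This section bounds the dimension of a weak symmetry with autonomous residual and then attains the bound on Lie groups. The following assumption is in force in Secs. III-A and III-B.

**Assumption 1.** The system $f$ is fully actuated on $Q$, the group $G$ is connected with maximal compact subgroup $L$, and $\Phi$ is a weak symmetry of $f$ with autonomous $w$.

Connectedness loses no generality, since restricting to the identity component preserves (1) and $\dim G$.

### A. The Induced Action on Configurations

Although $\Phi$ is an arbitrary action on $\mathrm TQ$, autonomy forces it to respect the bundle structure.

**Lemma 2.** *There are an action $\phi$ of $G$ on $Q$ and an affine action $g\star\eta=\operatorname{Ad}_g\eta+c(g)$ of $G$ on $\mathfrak g$ such that $\Phi_g$ maps $\mathrm T_qQ$ affinely onto $\mathrm T_{\phi_g(q)}Q$, and*
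$$\Phi_g\big(\eta_Q(q)\big)=(g\star\eta)_Q\big(\phi_g(q)\big).\tag{3}$$
*Here $\eta_Q$ denotes the infinitesimal generator of $\eta\in\mathfrak g$ under $\phi$.*

*Proof.* Subtracting (1) for two inputs gives
$$\mathrm d\Phi_g\circ(f_u-f_{u'})=(f_u-f_{u'})\circ\Phi_g.$$
These differences span $\ker\mathrm d\tau$, so $\Phi_g$ permutes the connected fibers of $\tau$. Hence $\tau\circ\Phi_g=\phi_g\circ\tau$ for the smooth action $\phi_g(q)=\tau(\Phi_g(0_q))$.

Set $c(g)=w(g)g^{-1}$. Group linearity gives $c(gh)=c(g)+\operatorname{Ad}_gc(h)$, so $\star$ is an action. Applying $\mathrm d\tau$ to (1) at $x\in\mathrm T_qQ$ yields
$$\Phi_g(x)=\mathrm d\phi_g(x)+c(g)_Q\big(\phi_g(q)\big).$$
This is affine in $x$, and it implies (3) because $\mathrm d\phi_g(\eta_Q(q))=(\operatorname{Ad}_g\eta)_Q(\phi_g(q))$. ∎

The action $\phi$ need not be free or proper, and its orbits may vary in dimension. Nevertheless, it singles out an invariant family of velocities that is small at every configuration.

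**Lemma 3.** *There is a $\star$-invariant affine subspace $\mathcal E\subseteq\mathfrak g$ such that, for every $q\in Q$, the affine space $\mathcal E_q=\{\eta_Q(q):\eta\in\mathcal E\}$ has dimension at most $n-\varrho(L)$.*

*Proof.* Let $\mathfrak r$ be the solvable radical of $\mathfrak g$. Differentiating the identity for $c(gh)$ shows that $D=\mathrm dc_e$ is a derivation of $\mathfrak g$. Derivations preserve $\mathfrak r$, and every derivation of the semisimple algebra $\mathfrak g/\mathfrak r$ is inner. Thus there is $\eta_0$ with $D\xi-[\eta_0,\xi]\in\mathfrak r$ for all $\xi$.

Set $\mathcal E=\eta_0+\mathfrak r$. The generators of $\star$ are the maps $\eta\mapsto[\xi,\eta]+D\xi$, and on $\mathcal E$ they take values in $\mathfrak r$. Since $G$ is connected, $\mathcal E$ is invariant.

Next, let $\mathfrak g_q$ be the isotropy algebra of $\phi$ at $q$. By Lemma 2, it acts on $\mathrm T_qQ$ by affine vector fields. Whitehead's first lemma gives a common zero of the fields of any semisimple subalgebra. Since $\Phi$ is free, $\mathfrak g_q$ has no nonzero semisimple subalgebra, and so it is solvable.

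It follows that $\mathfrak r+\mathfrak g_q$ is solvable. Its intersection with the Lie algebra of $L$ is a solvable subalgebra of a compact algebra. It is therefore abelian, of dimension at most $\operatorname{rank}L$. Consequently,
$$\dim\mathcal E_q=\dim\mathfrak g/\mathfrak g_q-\dim\mathfrak g/(\mathfrak r+\mathfrak g_q)\le n-\varrho(L).\qquad∎$$

### B. A Topological Bound

We now deform the whole state space equivariantly into these small sets of velocities.

**Theorem 1** (Topological Bound). *Under Assumption 1, if $H^k(Q)\ne0$, then*
$$\dim G\le 2n-k+\operatorname{rank}L.$$

*Proof.* Let $Y=\mathrm TQ/G$, a manifold of dimension $\delta=2n-\dim G$. Each local section of $\mathrm TQ\to Y$ defines a local equivariant map into $\mathcal E$, by sending the section to a chosen point. Since $\star$ is affine, a partition of unity on $Y$ combines these into a smooth map $\eta:\mathrm TQ\to\mathcal E$ with $\eta(\Phi_g(x))=g\star\eta(x)$. Define
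$$P(x)=\eta(x)_Q\big(\tau(x)\big)\in\mathcal E_{\tau(x)}.$$
By (3), $P$ is equivariant. So is the homotopy $(1-t)x+tP(x)$, because $\Phi_g$ is affine on fibers. Hence $P$ induces a map $\bar P:Y\to Y$ homotopic to the identity.

The function $q\mapsto\dim\mathcal E_q$ is the rank of a bundle map, so it is locally constant on an open dense subset of $Q$. Over that subset, $P$ locally takes values in an affine subbundle of total dimension at most $2n-\varrho(L)$, by Lemma 3. Thus $\operatorname{rank}\mathrm dP\le2n-\varrho(L)$ on a dense set. This is a closed condition, so it holds everywhere.

By equivariance, the image of $\mathrm dP_x$ contains the tangent space of the orbit through $P(x)$. Therefore
$$\operatorname{rank}\mathrm d\bar P=\operatorname{rank}\mathrm dP-\dim G\le\delta-\varrho(L).$$
Pullback by $\bar P$ annihilates differential forms of higher degree, yet it is the identity on de Rham cohomology. Hence $H^j(Y)=0$ for $j>\delta-\varrho(L)$.

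Finally, since $G$ is connected, the Serre spectral sequence of $G\to\mathrm TQ\to Y$ has second page $H^j(Y)\otimes H^i(G)$. It converges to $H^*(Q)$, and $H^i(G)=0$ for $i>\dim L$. Thus
$$k\le\delta-\varrho(L)+\dim L=\delta+\operatorname{rank}L.\qquad∎$$

### C. Systems on Lie Groups

On a Lie group, the bound is attained. The construction uses the familiar composite variable $q+\dot q$ (*cf.* [16]), but only along a maximal torus.

**Theorem 2** (Largest Weak Symmetry). *Let $f$ be fully actuated on a connected Lie group $Q$ with maximal compact subgroup $K$. Over all static feedbacks, the largest dimension of a weak symmetry with autonomous residual is*
$$2\dim Q-\varrho(K).$$
*Equivalently, the least error dimension is $2\dim Q+\varrho(K)$.*

*Proof.* Consider any feedback and any such symmetry. A maximal torus of $L$ acts freely on $\mathrm TQ$, which is homotopy equivalent to $K$. Lemma 1 gives $\operatorname{rank}L\le\operatorname{rank}K$. The upper bound follows from Theorem 1 with $k=\dim K$.

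To attain it, identify the manifold $Q$ with $K\times\mathbb R^j$. Write the state as $(R,\omega,p,v)$, with $\dot R=R\omega$ and $\dot p=v$. Let $\mathfrak t$ be the Lie algebra of a maximal torus, and let $\mathfrak k=\mathfrak t\oplus\mathfrak m$ be orthogonal for an $\operatorname{Ad}$-invariant inner product. The substitution
$$\theta=\omega_{\mathfrak t},\qquad \bar R=R\exp\theta,\qquad y=\operatorname{Ad}_{\exp(-\theta)}\omega_{\mathfrak m}\tag{4}$$
is a diffeomorphism $K\times\mathfrak k\to\mathfrak t\times K\times\mathfrak m$, and $\bar R^{-1}\dot{\bar R}=y+\theta+\dot\theta$.

At each state, $(u_1,u_2,u_3)=(\dot y,\ \dot\theta+\theta,\ \dot v)$ is an invertible affine function of $(\dot\omega,\dot v)$. Taking it as the new input gives
$$\dot y=u_1,\qquad \dot{\bar R}=\bar R(y+u_2),\qquad\dot\theta=-\theta+u_2,\qquad\dot p=v,\qquad\dot v=u_3.$$
This has the form (2) on $G=K\times\mathfrak t\times\mathbb R^{2j}$, with the autonomous group linear term $w(\bar R,\theta,p,v)=(0,-\theta,v,0)$. The base $\mathfrak m$ has dimension $\varrho(K)$. ∎

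In particular, static feedback can produce a transitive weak symmetry with autonomous residual exactly when $K$ is a torus.

## IV. Group Affine Dynamics by Feedback

This section shows that the hypothesis of autonomy in Theorem 2 cannot be dropped. Letting $w$ depend on a single scalar input can remove the entire deficit $\varrho(K)$.

### A. A System on the Symplectic Group

Decompose $\mathfrak{sp}(2d,\mathbb R)=\mathfrak k\oplus\mathfrak b$, where
$$\mathfrak k=\left\{\langle\Omega,X\rangle:=\begin{pmatrix}\Omega&-X\\X&\Omega\end{pmatrix}\right\}\simeq\mathfrak u(d),\qquad \mathfrak b=\left\{u=\begin{pmatrix}U&V\\0&-U^\top\end{pmatrix}\right\}.$$
Here $\Omega$ is skew-symmetric, $X$ and $V$ are symmetric, and $U$ is upper triangular. The element $Z=\langle0,I\rangle$ is central in $\mathfrak k$. We also set
$$E=\begin{pmatrix}0&0\\I&0\end{pmatrix}.$$

Let $S$ be any connected Lie group with Lie algebra $\mathfrak{sp}(2d,\mathbb R)$, and let $K_S$ and $B$ be the connected subgroups with algebras $\mathfrak k$ and $\mathfrak b$. The Iwasawa decomposition [12, Thm. 6.46] states that multiplication $K_S\times B\to S$ is a diffeomorphism and that $B$ is simply connected. We may therefore identify $B$ with the group of matrices
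$$b=\begin{pmatrix}I&W\\0&I\end{pmatrix}\begin{pmatrix}A&0\\0&A^{-\top}\end{pmatrix},\tag{5}$$
where $W$ is symmetric and $A$ is upper triangular with positive diagonal.

Consider the system on $S\times\mathbb R^d$ with input $u\in\mathfrak b$ given by
$$\dot s=s(E+u)-(\operatorname{tr}U)\,Zs,\qquad\dot y=-y+\operatorname{diag}U,\tag{6}$$
where $\operatorname{diag}$ extracts the diagonal as a vector. It is group affine, with group linear term
$$w_u(s,y)=\big((\operatorname{tr}U)(sZ-Zs),\ -y\big).$$

**Theorem 3** (Group Affine Form). *Let $Q=K_S\times\mathbb R^d$. There is a diffeomorphism $\Psi:S\times\mathbb R^d\to\mathrm TQ$ that carries (6) to a fully actuated system. Hence every fully actuated system on $Q$ can be made group affine by static feedback.*

*Proof.* We find a configuration whose velocity does not depend on the input, and then show that configuration and velocity are global coordinates.

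Write $s=kb$, with $k\in K_S$ and $b$ as in (5). Set
$$C=(AA^\top)^{-1},\qquad a_i=\log A_{ii},\qquad\sigma=\textstyle\sum_iy_i.$$
Since $Z$ is central in $\mathfrak k$, the first equation of (6) becomes
$$k^{-1}\dot k+\dot bb^{-1}=\operatorname{Ad}_bE+\operatorname{Ad}_bu-(\operatorname{tr}U)Z,\qquad \operatorname{Ad}_bE=\begin{pmatrix}WC&-WCW\\C&-CW\end{pmatrix}.$$
Let $\Omega$ be the skew-symmetric matrix that agrees with $WC$ below the diagonal. The $\mathfrak k$-component of $\operatorname{Ad}_bE$ is $\langle\Omega,C\rangle$, and its $\mathfrak b$-component has upper left block $WC-\Omega$. The upper left blocks of $\dot bb^{-1}$ and $\operatorname{Ad}_bu$ are $\dot AA^{-1}$ and $AUA^{-1}$. Comparing components gives
$$k^{-1}\dot k=\langle\Omega,\ C-(\operatorname{tr}U)I\rangle,\qquad\dot a=\operatorname{diag}(WC)+\operatorname{diag}U.$$

Define the configuration $(q,p)\in Q$ by
$$q=k\exp(\sigma Z),\qquad p=a-y.\tag{7}$$
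Because $\dot\sigma=-\sigma+\operatorname{tr}U$, the input cancels from its velocity:
$$q^{-1}\dot q=\langle\Omega,\ C-\sigma I\rangle,\qquad\dot p=\operatorname{diag}(WC)+y.\tag{8}$$
Equations (7) and (8) define $\Psi$.

To invert $\Psi$, let $(q,p)$ and a velocity $(\langle\Omega,X\rangle,\dot p)$ be given. Any preimage must have $C=X+\sigma I$ positive definite. It must also have $\log\det C=-2\sum_ia_i$, that is,
$$\log\det(X+\sigma I)+2\sigma=-2\textstyle\sum_ip_i.\tag{9}$$
On the interval $\sigma>-\lambda_{\min}(X)$, the left side has positive derivative and runs from $-\infty$ to $+\infty$. Thus (9) has exactly one solution $\sigma$, which is smooth in $(X,p)$.

This determines $C$, and Cholesky factorization of $C^{-1}$ determines $A$. We then obtain $y=a-p$, whose entries sum to $\sigma$ by (9), and $k=q\exp(-\sigma Z)$.

It remains to find $W$. By (8), the entries of $WC$ on and below the diagonal are now prescribed. This is a square linear system for the symmetric matrix $W$. If all those entries vanish, then $WC$ is nilpotent. But $WC$ is similar to the symmetric matrix $C^{1/2}WC^{1/2}$, so $W=0$. The system is therefore invertible, and $\Psi$ has a smooth inverse.

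By construction, the transformed system satisfies $\mathrm d\tau(f_u(x))=x$. The right side of (6) is affine in $u$. It is also injective in $u$, since $\dot y$ determines $\operatorname{tr}U$ and then $\dot s$ determines $u$. As $\dim\mathfrak b=d^2+d=\dim Q$, the transformed system is fully actuated. ∎

For $d=2$, a suitable choice of $S$ gives exactly the configuration manifold of a rigid body.

**Corollary 1.** *Static feedback can make every fully actuated system on $\mathrm U(d)\times\mathbb R^d$ group affine on $\mathrm{Sp}(2d,\mathbb R)\times\mathbb R^d$. It can also make every fully actuated system on $\mathrm{SE}(3)$ group affine on $S\times\mathbb R^2$, where $S$ is an infinite cyclic cover of $\mathrm{SO}_0(3,2)$.*

*Proof.* For the first claim, take $S=\mathrm{Sp}(2d,\mathbb R)$.

For the second, start with the universal cover of $\mathrm{Sp}(4,\mathbb R)$, in which $\mathfrak k$ integrates to $\mathrm{SU}(2)\times\mathbb R$. The element $(-I,0)$ lies over $-I_4$, so it is central. Let $S$ be the quotient by this element of order two. Then $K_S=\mathrm{SO}(3)\times\mathbb R$, and $S$ is an infinite cyclic cover of $\mathrm{Sp}(4,\mathbb R)/\{\pm I_4\}\simeq\mathrm{SO}_0(3,2)$. The manifold $K_S\times\mathbb R^2$ is diffeomorphic to $\mathrm{SE}(3)$. ∎

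On $\mathrm U(d)\times\mathbb R^d$, the least codimension is thus $d^2-d$ with autonomous residual and zero without. Taking products with double integrators also extends the second claim to fully actuated floating-base robots on $\mathrm{SE}(3)\times(\mathbb S^1)^i\times\mathbb R^j$.

### B. Restoring Autonomy

The input enters $w_u$ only through the scalar $\operatorname{tr}U$, so one additional state can absorb it.

**Corollary 2.** *For every fully actuated system on $K_S\times\mathbb R^d$, a dynamic feedback with one state yields a transitive weak symmetry with autonomous residual.*

*Proof.* Bring the system to the form (6), append $\dot z=\operatorname{tr}U$, and set $\bar s=\exp(zZ)s$. Then
$$\dot{\bar s}=\bar s(E+u),\qquad\dot y=-y+\operatorname{diag}U,\qquad\dot z=\operatorname{tr}U.\tag{10}$$
This is group affine on $S\times\mathbb R^{d+1}$, with $w=(0,-y,0)$. ∎

Since $z$ is obtained by integration, every motion of the original system lifts to (10) on its whole time interval.

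### C. Attitude Dynamics

The group structure in Corollary 1 mixes attitude with position. The next result shows that the translational states cannot be left out.

**Proposition 1.** *A fully actuated system on $\mathrm{SO}(3)$ is not group affine for any Lie group structure on $\mathrm T\mathrm{SO}(3)$.*

*Proof.* Suppose that $f$ is group affine on $G=\mathrm T\mathrm{SO}(3)$. Group affine vector fields are the generators of the action of the Lie group $G\rtimes\operatorname{Aut}(G)$ on $G$. Let $H$ be the connected Lie subgroup whose algebra is generated by the fields $f_u-f_0$. By full actuation, the orbits of $H$ are the fibers of $\tau$. These are simply connected, so the stabilizers in $H$ are connected.

For $x\in G$ and any subspace $N\supseteq\ker\mathrm d\tau_x$ of $\mathrm T_xG$, define
$$\nu:H\to\mathrm T_xG/N,\qquad\nu(h)=\mathrm dh^{-1}\big(f_0(hx)\big)+N.$$
Since $\tau\circ h=\tau$, we have $\mathrm d\tau\big(\mathrm dh^{-1}f_0(hx)\big)=hx$. Thus $\nu$ is the orbit map followed by a linear surjection. In particular,
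$$\nu\text{ is surjective and has connected fibers.}\tag{11}$$

The group $G$ is homotopy equivalent to $\mathrm{SO}(3)$, so its maximal compact subgroup is $\mathrm{SO}(3)$. Hence $\mathfrak g$ has a simple quotient containing $\mathfrak{so}(3)$. As $\dim G=6$, either this quotient is $\mathfrak{so}(3)$ or $G=\mathrm{PSL}(2,\mathbb C)$.

*Case 1: the quotient is $\mathfrak{so}(3)$.* The adjoint action on it gives a surjection $\varpi:G\to\mathrm{SO}(3)$. Every derivation of $\mathfrak g$ induces an inner derivation of the quotient. Therefore group affine fields project under $\varpi$ to sums of left- and right-invariant fields. In particular, $f_0$ projects to a bounded field, and $H$ acts on $\mathrm{SO}(3)$ by isometries of a bi-invariant metric.

With $N=\ker\mathrm d\tau_x+\ker\mathrm d\varpi_x$, the map $\nu$ is thus bounded. By (11), $N=\mathrm T_xG$ for every $x$. It follows that $H$ is transitive on $\mathrm{SO}(3)$ and that $\varpi$ is a local diffeomorphism on each fiber of $\tau$. An equivariant local diffeomorphism between homogeneous spaces is a covering. But $\mathbb R^3$ does not cover $\mathrm{SO}(3)$.

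*Case 2: $G=\mathrm{PSL}(2,\mathbb C)$.* Now $H\subseteq G\times G$ acts by $hx=h_1xh_2^{-1}$, and $f_0(x)=\xi_1x-x\xi_2$ for some $\xi_1,\xi_2\in\mathfrak g$. If $h$ fixes $x$, then $\tau\circ h=\tau$ forces $\operatorname{Ad}_{h_1}-\mathrm{id}$ to have real rank at most three. That rank is four unless $h_1=e$. Hence $H$ acts freely and is diffeomorphic to $\mathbb R^3$. The only nonsolvable such group is the universal cover of $\mathrm{SL}(2,\mathbb R)$, which is not linear. So $H$ is solvable.

By Lie's theorem, the two projections of $H$ lie in Borel subgroups $B_1$ and $B_2$. Choose $x$ with $xB_2x^{-1}=B_1$, and take $N=\mathfrak b_1x$, which contains $\ker\mathrm d\tau_x$. In $\mathfrak g/\mathfrak b_1\simeq\mathbb C$,
$$\nu(h)=\operatorname{Ad}_{h_1^{-1}}\xi_1-\operatorname{Ad}_x\operatorname{Ad}_{h_2^{-1}}\xi_2=\alpha_1e^{l_1(h)}-\alpha_2e^{l_2(h)},$$
for constants $\alpha_i$ and Lie group homomorphisms $l_i:H\to\mathbb C$. Surjectivity forces $\alpha_1\alpha_2\ne0$.

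Replacing $x$ by $bx$ with $b\in B_1$ multiplies $\alpha_2$ by an arbitrary nonzero complex number, and $\nu$ must still have a zero. So $e^{l_1-l_2}$ takes every nonzero value. The image of $l_1-l_2$ is a real subspace, and it must therefore be all of $\mathbb C$. But then $l_1-l_2$ maps $\nu^{-1}(0)$ onto a coset of $2\pi\mathrm i\mathbb Z$. Thus $\nu^{-1}(0)$ is disconnected, contradicting (11). ∎

## V. Application to an Aerial Vehicle

This section returns to the vehicle of [1, Sec. VII]. With world-frame velocity $v$, its dynamics are
$$\dot R=R\omega_\times,\qquad\dot p=v,\qquad\dot v=\tfrac1mRF-\mathrm g\mathrm e_3,\qquad\mathbb J\dot\omega=\mu-\omega\times\mathbb J\omega.\tag{12}$$
The mass $m>0$ and the positive definite inertia $\mathbb J$ are arbitrary. The *fully actuated vehicle* has inputs $(\mu,F)\in\mathbb R^6$. The *quadrotor* has $F=F_3\mathrm e_3$ and inputs $(\mu,F_3)\in\mathbb R^4$.

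### A. A Ten-Dimensional Weak Symmetry

Apply (4) with the torus of rotations about the body axis $\mathrm e_3$. Writing $\Theta=\exp(\omega_3(\mathrm e_3)_\times)$, set
$$\theta=\omega_3,\qquad\bar R=R\Theta,\qquad y=\Theta^\top(\omega_1,\omega_2,0)^\top.$$
Take the new inputs $u_1=\dot y$, $u_2=\dot\theta+\theta$, and $\bar F=\Theta^\top F$. With $\bar\omega=y+u_2\mathrm e_3$, the dynamics become
$$\dot y=u_1,\qquad\dot{\bar R}=\bar R\bar\omega_\times,\qquad\dot p=v,\qquad\dot v=\tfrac1m\bar R\bar F-\mathrm g\mathrm e_3,\qquad\dot\theta=-\theta+u_2.\tag{13}$$
This has the form (2) with $(\bar R,p,v,\theta)\in\mathrm{SE}_2(3)\times\mathbb R$ and
$$w=(0,\ v,\ \mathrm g\bar R\mathrm e_3-\mathrm g\mathrm e_3,\ -\theta).$$
The first factor acts exactly as the symmetry of [1]. The second rotates the body about its third axis while shifting the yaw rate by the same amount. Since $\Theta\mathrm e_3=\mathrm e_3$, the construction applies to the quadrotor as well.

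Marking the second trajectory with a hat, the group error obeys
$$\dot{\tilde R}=\tilde R\bar\omega_\times-\hat{\bar\omega}_\times\tilde R,\qquad\dot{\tilde p}=\tilde v-\hat{\bar\omega}\times\tilde p,$$
$$\dot{\tilde v}=\tfrac1m(\tilde R\bar F-\hat{\bar F})-\hat{\bar\omega}\times\tilde v,\qquad\dot{\tilde\theta}=-\tilde\theta+u_2-\hat u_2.$$
Together with $\dot y=u_1$ and $\dot{\hat y}=\hat u_1$, this is a global error system with 14 states.

### B. Optimality for the Fully Actuated Vehicle

**Theorem 4** (Aerial Vehicle). *For the fully actuated vehicle (12):*

1. *Under static feedback, the largest weak symmetry with autonomous residual has dimension 10, so the least error dimension is 14.*
2. *Under static feedback, the largest weak symmetry with arbitrary residual has dimension 12.*
3. *Under dynamic feedback, the least error dimension of a weak symmetry with autonomous residual is 13.*

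*Proof.* The first item is Theorem 2 with $\varrho(\mathrm{SO}(3))=2$, and (13) attains it. The second follows from Corollary 1, since a group acting freely on a 12-manifold has dimension at most 12.

Corollary 2 attains the third. For the lower bound, a feedback with $l$ states gives error dimension $2(12+l)-\dim G\ge12+l$. This is at least 13 when $l\ge1$, and the first item covers $l=0$. ∎

By (10), the optimal error system in the third item is
$$\dot{\tilde s}=\tilde s(E+u)-(E+\hat u)\tilde s,\qquad\dot{\tilde y}=-\tilde y+\operatorname{diag}(U-\hat U),\qquad\dot{\tilde z}=\operatorname{tr}(U-\hat U).$$
It contains neither the state of the vehicle nor that of the reference.

### C. Optimality for the Quadrotor

Theorem 2 does not apply to the underactuated quadrotor. The same bound holds, however, because of how free fall degrades the controllability of its linearization.

**Proposition 2.** *Under static feedback, the largest weak symmetry of the quadrotor with autonomous residual has dimension 10.*

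*Proof.* In view of (13), only the upper bound is needed. Let $\Phi$ be such a symmetry after some static feedback. For a solution $x(t)$ on an interval about $t=0$, let $\Lambda$ be the space of covector fields along $x(t)$ whose pairing with every solution of the linearized control system is constant.

Static feedback does not change the state trajectories of the linearized system, so it does not change $\Lambda$. Moreover, if $\dot g=w(g)$, then by (1) the diffeomorphisms $\Phi_{g(t)}$ carry solutions to solutions, whatever the input. Hence $\dim\Lambda$ is the same along $x(t)$ and $\Phi_{g(t)}(x(t))$.

We compute $\Lambda$ from (12). Let $\beta=R\mathrm e_3$ and $\delta R=\psi_\times R$. The linearization is
$$\dot\psi=R\,\delta\omega,\qquad\delta\dot p=\delta v,\qquad m\,\delta\dot v=\delta F_3\,\beta+F_3\,\psi\times\beta,$$
with $\delta\dot\omega$ arbitrary. A covector field $(\lambda_\psi,\lambda_p,\lambda_v,\lambda_\omega)$ therefore lies in $\Lambda$ exactly when $\lambda_\psi=\lambda_\omega=0$, $\lambda_p=-\dot\lambda_v$, and
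$$\ddot\lambda_v=0,\qquad\lambda_v\cdot\beta=0,\qquad F_3\,\beta\times\lambda_v=0.$$

Let $\Sigma=\{\omega_1=\omega_2=0\}$, which is the set of states where $\dot\beta=0$. Through each point of $\Sigma$ passes a solution with $F_3=0$ and constant $\omega$. Along it, $\beta$ is constant and $\dim\Lambda=4$.

For a solution starting outside $\Sigma$, the vectors $\beta(0)$ and $\dot\beta(0)$ are independent. The identity $\lambda_v\cdot\beta=0$ and its first two derivatives make $(\lambda_v,\dot\lambda_v)\in\mathbb R^6$ orthogonal at $t=0$ to
$$(\beta,0),\qquad(\dot\beta,\beta),\qquad(\ddot\beta,2\dot\beta).$$
These vectors are independent, so $\dim\Lambda\le3$.

Thus $\Phi$ preserves the ten-dimensional manifold $\Sigma$. Since it acts freely, $\dim G\le10$. ∎

## VI. Conclusion

For fully actuated systems on connected Lie groups, we determined exactly how much weak symmetry with autonomous residual static feedback can create. We also showed that an input-dependent residual can do strictly better, to the point of making the rigid body group affine. As a result, the 15-dimensional error system of [1] falls to 14 dimensions under static feedback and to 13 under dynamic feedback. Neither number can be lowered by a weak symmetry with autonomous residual.

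These results concern the dynamics alone, and the new symmetries need not preserve a given cost or actuator limit. We have not determined the largest weak symmetry with input-dependent residual on a general Lie group or for the quadrotor. In particular, static feedback can make a fully actuated system on $\mathrm{SO}(3)\times\mathbb R^j$ group affine for $j\ge3$ but not for $j=0$, and we leave $j=1,2$ open.

## References

[1] J. Welde, R. Link, and P. van Goor, "A weak notion of symmetry for control systems," arXiv:2609.34173, 2026.

[2] J. Welde and P. van Goor, "A weak notion of symmetry for dynamical systems," arXiv:2604.01914, 2026.

[3] J. W. Grizzle and S. I. Marcus, "The structure of nonlinear control systems possessing symmetries," *IEEE Trans. Autom. Control*, vol. 30, 1985.

[4] A. Barrau and S. Bonnabel, "The invariant extended Kalman filter as a stable observer," *IEEE Trans. Autom. Control*, vol. 62, 2017.

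[5] J. Welde, N. Rao, P. Kunapuli, D. Jayaraman, and V. Kumar, "Leveraging symmetry to accelerate learning of trajectory tracking controllers for free-flying robotic systems," arXiv:2409.11238, 2024.

[6] Y. Ng, P. van Goor, T. Hamel, and R. Mahony, "Equivariant systems theory and observer design for second order kinematic systems on matrix Lie groups," in *Proc. IEEE Conf. Decision and Control*, 2020.

[7] M. Hampsey, P. van Goor, R. Banavar, and R. Mahony, "Exploiting equivariance in the design of tracking controllers for Euler-Poincaré systems on matrix Lie groups," arXiv:2401.16725, 2024.

[8] P. Jouan, "Equivalence of control systems with linear systems on Lie groups and homogeneous spaces," *ESAIM Control Optim. Calc. Var.*, vol. 16, 2010.

[9] P. van Goor and R. Mahony, "Synchronous models and fundamental systems in observer design," arXiv:2505.19517, 2025.

[10] T. J. Klotz and P. J. Vassiliou, "Quotients of invariant control systems," arXiv:2508.01038, 2025.

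[11] D. H. S. Maithripala, J. M. Berg, and W. P. Dayawansa, "Almost-global tracking of simple mechanical systems on a general class of Lie groups," *IEEE Trans. Autom. Control*, vol. 51, 2006.

[12] A. W. Knapp, *Lie Groups Beyond an Introduction*, 2nd ed. Birkhäuser, 2002.

[13] G. Hochschild, *The Structure of Lie Groups*. Holden-Day, 1965.

[14] C. Allday and S. Halperin, "Lie group actions on spaces of finite rank," *Quart. J. Math.*, vol. 29, 1978.

[15] Y. Félix, S. Halperin, and J.-C. Thomas, *Rational Homotopy Theory*. Springer, 2001.

[16] J.-J. E. Slotine and W. Li, "On the adaptive control of robot manipulators," *Int. J. Robot. Res.*, vol. 6, 1987.
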